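# Optimal and Exact Interpolation from the Relaxation History

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxation-based algebraic multigrid interpolates the error from its coarse values on all $k+1$ iterates of a relaxation. We ask how well this can be done, on two levels with an exact coarse solve, when the prolongation is chosen for the purpose. For diagonalizable relaxation, under a multiplicity condition, the optimal error norm in eigenvector coordinates improves from $|\lambda_{n_c+1}|^k$ to $|\lambda_{(k+1)n_c+1}|^k$. We then impose locality. For the Dirichlet Poisson problem on $(2m)^d$ points, $d\ge2$, with the odd-indexed points as coarse grid and ideal restriction, we determine the best mesh-independent asymptotic factor per sweep that bounded sparse prolongations can approach. It is $(d-1)/d$ for Jacobi, the square of this for red-black Gauss–Seidel, and $(d-2)/(d+2)$ for lexicographic Gauss–Seidel. On the same grids in two dimensions, three lexicographic sweeps and an exponentially decaying prolongation give a direct solver, while two sweeps do not suffice for $m>4$. Exactness persists, on fine grids, for five-point discretizations with anisotropic, continuously varying coefficients.

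**Key words.** algebraic multigrid, memory effects, optimal interpolation, compatible relaxation, Gauss–Seidel, observers

**AMS subject classifications.** 65F10, 65N55, 93B07

## 1. Introduction

Since the early days of multigrid, a relaxation has been judged by how quickly it damps the error that a coarser grid cannot represent [4, 20]. Algebraic multigrid (AMG) expresses this idea through compatible relaxation [5] and optimal interpolation. The latter was identified for Hermitian positive-definite problems in [6], extended to nonsymmetric and indefinite ones in [2, 13], and recently treated in general inner products in [18].

Consider a non-singular system $Ax=b$ of order $n$ and the relaxation
$$x^{(\ell+1)}=x^{(\ell)}+M(b-Ax^{(\ell)}),$$
with $M$ non-singular. The errors satisfy $e^{(\ell+1)}=Te^{(\ell)}$, where $T=I-\widehat A$ and $\widehat A=MA$. Suppose that $T=V\Lambda V^{-1}$ with $|\lambda_1|\ge\dots\ge|\lambda_n|$. In the norm $\|e\|_V=\|V^{-1}e\|$, the best conventional cycle with $k$ sweeps and $n_c$ coarse variables has error norm $|\lambda_{n_c+1}|^k$, attained by the leading eigenvectors [13]. Here and below, $\|\cdot\|$ is the Euclidean norm.

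Moussa and Kahl [17] observed that a single coarse solve supplies the coarse error at every earlier iteration, because differences of iterates are known. They derived an interpolation with memory that uses all these values, and showed that its memory terms vanish for the classical optimal operators. This suggests a further question: *which prolongation is optimal once memory is available, and how much of the gain survives if the prolongation must be local?*

In section 2, we show that memory multiplies the effective number of coarse variables by $k+1$, provided no leading eigenvalue is repeated more than $n_c$ times. We also reduce the local question to finding the error modes that the coarse grid never sees. The tools of that section come from control theory. Interpolation with memory is a reduced-order observer [16], and we use dead-beat pole placement [11] and the Hautus test for operators [7, 19]; see also [3].

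In section 3, we find the slowest such modes for the anisotropic Poisson problem in every dimension $d\ge2$, including the effect of Dirichlet boundaries. The coarse grid consists of the odd-indexed points of a grid of even side length. With ideal restriction, memory reverses the familiar ranking of red-black and lexicographic Gauss–Seidel. The obstruction we meet for Jacobi is known in dynamical sampling [1], where symmetric filters prevent stable recovery from a sublattice.

In section 4, we prove that three lexicographic sweeps yield an exact method for five-point problems on these grids, with constant coefficients or with continuous coefficients and small mesh size. The exact two-level methods known to us work in one dimension [12], use red-black coarsening [14], or invert the fine-fine block [15; 17, section 3.4]. Here only a quarter of the points are coarse, and the fine-fine block is not inverted.

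## 2. Interpolation with Memory

Let $P\in\mathbb C^{n\times n_c}$ and its dual $P^\dagger\in\mathbb C^{n_c\times n}$ satisfy $P^\dagger P=I$. Following [17], set
$$\mathcal Q=I-PP^\dagger,\qquad e_\sigma^{(\ell)}=P^\dagger e^{(\ell)},\qquad P^{(\ell)}=(\mathcal QT)^\ell P .$$
Repeated use of $e^{(\ell)}=Pe_\sigma^{(\ell)}+\mathcal QTe^{(\ell-1)}$ gives
$$e^{(k)}=\sum_{\ell=0}^kP^{(\ell)}e_\sigma^{(k-\ell)}+E^{(k)}e^{(0)},\qquad E^{(k)}=(\mathcal QT)^k\mathcal Q. \tag{2.1}$$

Two schemes of [17] use this identity. Both restrict the preconditioned residual $\widehat Ae^{(k)}$, which costs one more application of $M$, and solve one coarse system.

The *semi-Markovian* scheme uses an ideal restriction, that is, a full-rank $R$ with $R\widehat A\mathcal Q=0$. Its coarse solve returns $e_\sigma^{(k)}$, and hence every $e_\sigma^{(\ell)}=e_\sigma^{(k)}+P^\dagger(x^{(k)}-x^{(\ell)})$. The correction is the sum in (2.1), so the error propagator is $E^{(k)}$.

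The *non-Markovian* scheme admits a general $R$ and inserts approximate coarse values into the same sum. Its propagator is [17, (3.9)]
$$\bigl[I-P'(R\widehat AP')^{-1}R\widehat A\bigr]E^{(k)},\qquad P'=\sum_{\ell=0}^kP^{(\ell)}. \tag{2.2}$$
This scheme is well defined with $R=P^\dagger$ whenever $E^{(k)}TP=0$. Indeed, the sum telescopes to $\mathcal Q\widehat AP'=-E^{(k)}TP=0$, so $\widehat AP'=P(P^\dagger\widehat AP')$. The left side is injective because $P^\dagger P'=I$.

### 2.1. Optimal

In both schemes the correction lies in the sum of the ranges of $P^{(0)},\dots,P^{(k)}$. Either propagator $E_{\rm TG}$ therefore satisfies
$$\operatorname{rank}(T^k-E_{\rm TG})\le(k+1)n_c. \tag{2.3}$$
For diagonalizable $T$, the Eckart–Young theorem gives $\|E_{\rm TG}\|_V\ge|\lambda_{(k+1)n_c+1}|^k$, where $\lambda_{n+1}:=0$.

Suppose that no value occurs more than $n_c$ times among the first $(k+1)n_c$ eigenvalues. List these with equal values adjacent and deal them cyclically into $n_c$ groups. Each group $\mathcal I$ then contains $k+1$ distinct values. With $v_j$ the columns of $V$, put
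$$u_{\mathcal I}=\sum_{j\in\mathcal I}\frac{v_j}{\prod_{i\in\mathcal I\setminus\{j\}}(\lambda_j-\lambda_i)} .$$
Take $T^ku_{\mathcal I}$ as a column of $P$. As the corresponding row of $P^\dagger$, take the sum of the rows of $V^{-1}$ indexed by $\mathcal I$.

The divided difference of $\lambda^\ell$ on $k+1$ nodes is zero for $\ell<k$ and one for $\ell=k$. Hence $P^\dagger P=I$ and $P^\dagger T^\ell u_{\mathcal I}=0$ for $\ell<k$. It follows that
$$(\mathcal QT)^{k-\ell}\mathcal Q\,T^\ell u_{\mathcal I}=\mathcal QT^ku_{\mathcal I}=0,\qquad 0\le\ell\le k .$$
By the Vandermonde determinant, these vectors $T^\ell u_{\mathcal I}$ span the eigenvectors of the group. Thus $E^{(k)}$ annihilates the first $(k+1)n_c$ eigenvectors. The others lie in $\ker P^\dagger$, and on them $E^{(k)}$ acts as $T^k$. In particular, $E^{(k)}TP=0$ and $P^\dagger\widehat AE^{(k)}=0$, so (2.2) with $R=P^\dagger$ equals $E^{(k)}$. We have proved the following.

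**Result 1.** *Let $T$ be diagonalizable, $k\ge1$ and $(k+1)n_c\le n$. If no value occurs more than $n_c$ times among $\lambda_1,\dots,\lambda_{(k+1)n_c}$, then in both schemes the minimum over all complex transfer operators is*
$$\min\|E_{\rm TG}\|_V=|\lambda_{(k+1)n_c+1}|^k. \tag{2.4}$$

Dominant eigenvectors are already known not to minimize the spectral radius of a conventional cycle in general [8]. Equation (2.4) concerns the norm after a single coarse solve, for which they are optimal without memory.

### 2.2. Local

The operators just constructed are dense and may be very large. To exclude both defects, consider a family of problems indexed by $m$, with nodes in $\mathbb Z^d$. Let $P^\dagger$ be injection onto a coarse set $\mathcal C$. Then
$$P=\begin{bmatrix}I\\W\end{bmatrix},\qquad E^{(k)}=\begin{bmatrix}0\\I\end{bmatrix}(T_{ff}-WT_{cf})^k\begin{bmatrix}-W&I\end{bmatrix}. \tag{2.5}$$

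From now on, bounds and constants $K$ are independent of $m$. A matrix has *radius* $r$ if it couples only nodes at distance at most $r$. A bounded family is *quasi-local* if it can be approximated in norm, to any accuracy and uniformly in $m$, by a family of fixed radius. Sums, products and adjoints preserve this property. By the Neumann series, so does inversion of a uniformly positive-definite family. We assume that $T$ is quasi-local.

Define the *memory factor* $\mu$ as the infimum of all $\rho>0$ for which some bounded family $W$ of fixed radius satisfies
$$\|E^{(k)}\|\le K\rho^k\qquad\text{for all }m\text{ and }k .$$
Call $z\in\mathbb C$ *invisible* if
$$\gamma(z):=\inf_m\ \min_{\|e\|=1}\bigl(\|(T-z)e\|+\|P^\dagger e\|\bigr)=0 .$$
Along a minimizing sequence we then have $P^\dagger T^\ell e\to0$ and $\|T^ke\|\to|z|^k$. For any bounded families $X_0,\dots,X_k$, it follows that
$$\sup_m\Bigl\|T^k-\sum_{\ell=0}^kX_\ell P^\dagger T^\ell\Bigr\|\ge|z|^k. \tag{2.6}$$
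No bounded linear use of the coarse history can therefore beat $|z|^k$, and in particular $\mu\ge|z|$.

The converse is a form of the stabilizability theory of [7, 19]. We include a proof, using a finite-horizon argument as in [10], because we need $W$ to be local.

Fix $\rho>0$ such that no $z$ with $|z|\ge\rho$ is invisible. Regard $F=T_{ff}/\rho$ and $H=T_{cf}/\rho$ as operators on the Hilbert direct sum over $m$. Testing with errors that vanish on $\mathcal C$ gives
$$\|(F-\zeta)y\|^2+\|Hy\|^2\ge\rho^{-2}\gamma(\rho\zeta)^2\|y\|^2, \tag{2.7}$$
with a positive constant for each $|\zeta|\ge1$.

Consider the Banach space of bounded sequences $(y_q)$ modulo null sequences. The common kernel of all $HF^j$, $j\ge0$, is a closed $F$-invariant subspace of it. A spectral value of largest modulus of $F$ on this subspace is an approximate eigenvalue, so it has modulus less than one by (2.7). Hence some power $F^p$ has norm less than $1/2$ there. Consequently, there is an integer $q$ with
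$$\|F^py\|\le\tfrac12\|y\|+q\sum_{j<q}\|HF^jy\|\qquad\text{for all }y .$$
Otherwise, unit vectors $y_q$ violating these inequalities would form an element of the subspace whose image has norm at least $1/2$.

Iterating the inequality $i$ times and applying $F^q$, we obtain for $s=ip+q$ and $i$ large
$$\|F^sy\|^2\le\tfrac14\|y\|^2+K^2\sum_{j<s}\|HF^jy\|^2 .$$
The map $(y/2,KHy,\dots,KHF^{s-1}y)\mapsto F^sy$ is thus a contraction. Extending it by zero on the orthogonal complement yields
$$F^s=Y+\sum_{j<s}X_jHF^j,\qquad\|Y\|\le\tfrac12,\quad\|X_j\|\le K .$$
In the recursion $y_{j+1}=F^*y_j-H^*u_j$, the choice $u_j=X_{s-1-j}^*y_0$ therefore gives $\|y_s\|\le\|y_0\|/2$. Repeating it gives a control with
$$\sum_{j\ge0}\bigl(\|y_j\|^2+\|u_j\|^2\bigr)\le\Gamma\|y_0\|^2 \tag{2.8}$$
for some constant $\Gamma$.

Let $y_0^*\Sigma_\tau y_0$ be the minimum of the first $\tau$ terms of this sum over all controls. Then $I\le\Sigma_\tau\le\Gamma I$ for $\tau\ge1$. Starting from $\Sigma_0=0$, minimization over $u_0$ gives
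$$\begin{aligned}W_\tau&=F\Sigma_\tau H^*(I+H\Sigma_\tau H^*)^{-1},\\ \Sigma_{\tau+1}&=I+W_\tau W_\tau^*+(F-W_\tau H)\Sigma_\tau(F-W_\tau H)^* .\end{aligned}$$
Each $W_\tau$ is therefore block diagonal in $m$ and quasi-local.

An optimal trajectory of length $\tau$ contains a state with $\|y_j\|^2\le\Gamma\|y_0\|^2/\tau$. Switching there to the control in (2.8) shows that $\Sigma_{\tau+1}\le\Sigma_\tau+(\Gamma^2/\tau)I$. For $\tau\ge2\Gamma^2$ we conclude that
$$(F-W_\tau H)\Sigma_\tau(F-W_\tau H)^*\le\Sigma_\tau-\tfrac12I .$$
A sufficiently close approximation $W$ of fixed radius keeps the left side below $\Sigma_\tau$. Hence $\|(T_{ff}-WT_{cf})^k\|\le\Gamma^{1/2}\rho^k$. Together with (2.5) and (2.6), this proves
$$\mu=\sup\{|z|:z\text{ is invisible}\},\qquad\sup\emptyset:=0. \tag{2.9}$$

## 3. The Model Problem

Let $d\ge2$, and let $1_i$ denote the $i$th unit vector. On the grid $\{1,\dots,2m\}^d$, with zero values outside, consider
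$$(Ae)_\xi=e_\xi-\sum_{i=1}^dw_i\,(e_{\xi-1_i}+e_{\xi+1_i}),\qquad 0<w_1\le\dots\le w_d,\quad\sum_iw_i=\tfrac12. \tag{3.1}$$
The Poisson problem has $w_i=1/(2d)$. The set $\mathcal C$ consists of the points whose coordinates are all odd.

For a given ordering, write $A=I-L-U$ with $L$ strictly lower and $U$ strictly upper triangular. Jacobi has $T=L+U$. Gauss–Seidel has $T=(I-L)^{-1}U$, so that
$$(I-L)(z-T)=z-zL-U .$$
In lexicographic order $\|L\|\le1/2$, and in red-black order $L^2=0$. In both cases $T$ is quasi-local, and invisibility can be tested with $z-zL-U$ in place of $z-T$.

Separate odd and even indices in each direction, and let $(Sy)_j=y_{j-1}$ be the shift on $\mathbb C^m$, with $y_0=0$. In lexicographic order,
$$zL+U=\sum_iw_iJ_i(z),\qquad J(z)=\begin{bmatrix}0&I+zS\\z+S^\top&0\end{bmatrix}, \tag{3.2}$$
where a subscript $i$ denotes action in direction $i$. The $2^d$ parity classes form the vertices of a cube, and $\mathcal C$ is the first class.

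### 3.1. Jacobi

Here $T=\sum_iw_iJ_i(1)$. The singular value decomposition of $I+S$ splits $T$ orthogonally into blocks
$$\sum_iw_i\begin{bmatrix}0&\beta_i\\\beta_i&0\end{bmatrix}_i,\qquad\beta\in[0,2]^d,$$
on each of which $P^\dagger$ selects the first component. A block has the eigenbasis $\bigotimes_i(1,\varepsilon_i)^\top$, $\varepsilon_i=\pm1$, with eigenvalues $\sum_i\varepsilon_iw_i\beta_i$.

An eigenvector with vanishing first component requires two sign vectors with the same eigenvalue $z$. Averaging the two expressions for $z$ removes at least one term, so $|z|\le1-2w_1$. By compactness of $[0,2]^d$, we have $\gamma(z)>0$ for every larger $|z|$.

Conversely, $e_\xi=\cos(\pi\xi_1/2)$ vanishes on $\mathcal C$. It satisfies $Te=(1-2w_1)e$ up to a boundary defect of relative norm $O(m^{-1/2})$. Hence $\mu=1-2w_1$.

### 3.2. Red-Black

We use Young's scaling [21]. For $z=\zeta^2\ne0$, let $\Theta$ be the diagonal matrix equal to $1$ on the first color and $\zeta$ on the second. Then
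$$\Theta^{-1}(z-zL-U)\Theta=\zeta(\zeta-L-U).$$
Thus $z$ is invisible for red-black Gauss–Seidel exactly when $\zeta$ is invisible for Jacobi, and $\mu=(1-2w_1)^2$.

### 3.3. Lexicographic

Put $\bar w=\frac12-w_1-w_2$ and $z_*=\bar w/(1-\bar w)$. Then $|z|>z_*$ is equivalent to
$$|z|>\bar w(1+|z|). \tag{3.3}$$
We first show that no such $z$ is invisible.

Let $|z|\ge1$. The blocks of (3.2) lie along the edges of the cube and have norms at most $w_i(1+|z|)$. The adjacency matrix of the cube with edge weights $w_i$ is irreducible and has Perron root $1/2$. Deleting the coarse vertex lowers this root to some $\alpha<1/2$. Therefore
$$\|(zL+U)_{ff}\|\le\alpha(1+|z|)<|z|,$$
and $z$ is not invisible.

Now let $z_*<|z|<1$. The matrix $D=I+zS$ has a uniformly bounded inverse, which is the essential difference from Jacobi. Conjugation by $\operatorname{diag}(I,D)$ in every direction preserves the coarse values and replaces $J(z)$ by
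$$\begin{bmatrix}0&I\\B&0\end{bmatrix},\qquad B=D(z+S^\top),\qquad\|B\|\le(1+|z|)^2 .$$
The matrices $B_1,\dots,B_d$ commute, so we first replace them by scalars:
$$\mathcal H(b)=\sum_iw_i\begin{bmatrix}0&1\\b_i&0\end{bmatrix}_i,\qquad|b_i|\le(1+|z|)^2 .$$
Choose square roots $\beta_i$ of $b_i$. The eigenvalues of $\mathcal H(b)$ are $\sum_i\varepsilon_iw_i\beta_i$. We claim that $z$ has no eigenvector with vanishing first component.

If two of the $b_i$ vanish, every eigenvalue has modulus at most $\bar w(1+|z|)$, and the claim follows from (3.3).

If at most one vanishes, each eigenspace is spanned by vectors $\bigotimes_i(1,\varepsilon_i\beta_i)^\top$. Indeed, the factors with $b_i\ne0$ are diagonalizable, and a remaining factor is a Jordan block with the single eigenvector $(1,0)^\top$. A vanishing first component then requires two distinct such vectors with eigenvalue $z$. They cannot differ in only one direction $i$, since equality of the eigenvalues would force $\beta_i=0$ and make them equal. Averaging the two expressions for $z$ therefore removes at least *two* terms, which contradicts (3.3).

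It follows that $z-\mathcal H(b)$, with the row $(1,0,\dots,0)$ appended, has full column rank on the closed polydisc. Consider the Banach algebra of power series $\sum_\nu c_\nu b^\nu$ with norm $\sum_\nu|c_\nu|(1+|z|)^{2|\nu|}$. Its characters are the evaluations on that polydisc. The maximal minors of our matrix have no common zero, so they generate the unit ideal, and Cramer's rule provides a left inverse over the algebra. Substituting $B_i$ for $b_i$ gives a left inverse bounded independently of $m$. Hence $z$ is not invisible.

It remains to show that $z=z_*$ is invisible. Put
$$y_j=(-z)^{j-1},\qquad u=\begin{bmatrix}y\\0\end{bmatrix},\qquad v=\begin{bmatrix}0\\D^{-1}y\end{bmatrix},$$
with $y_1=1$ also when $z=0$. The vectors $u$ and $v$ are orthogonal, with norms bounded above and below. Moreover, $J(z)v=u$ and $\|J(z)u\|=z^m\to0$. With $\mathbf 1$ the constant vector, define
$$e=(w_2\,v\otimes u-w_1\,u\otimes v)\otimes\mathbf 1^{\otimes(d-2)} .$$
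This error vanishes on $\mathcal C$. The two terms $u\otimes u$ produced by $w_1J_1+w_2J_2$ cancel, and $J(z)\mathbf 1=(1+z)\mathbf 1$ up to a relative error $O(m^{-1/2})$. Therefore
$$(z-zL-U)e=\bigl(z-\bar w(1+z)\bigr)e+o(\|e\|)=o(\|e\|).$$
By (2.9), $\mu=z_*$. We collect the three cases.

**Result 2.** *For problem (3.1), with injection onto the odd-indexed points as coarse variables, the memory factors of the semi-Markovian scheme are as follows.*

| | Jacobi | Red-black | Lexicographic |
|---|---|---|---|
| General weights | $1-2w_1$ | $(1-2w_1)^2$ | $\dfrac{1-2w_1-2w_2}{1+2w_1+2w_2}$ |
| Poisson | $\dfrac{d-1}{d}$ | $\left(\dfrac{d-1}{d}\right)^2$ | $\dfrac{d-2}{d+2}$ |
| Poisson, $d=2$ | $1/2$ | $1/4$ | $0$ |
| Poisson, $d=3$ | $2/3$ | $4/9$ | $1/5$ |

### 3.4. Comparison

For the Poisson problem with $d=2,3$, the red-black values equal the classical smoothing factors. The lexicographic smoothing factors are $1/2$ and about $0.567$ [20], well above the values in the table.

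This gain requires memory. The orthogonal waves $e_\pm=\exp(\pm\mathrm i\pi\xi_1/2)$ are approximate eigenvectors of lexicographic Gauss–Seidel, with eigenvalues $t$ and $\bar t$, where
$$t=\frac{\frac12-w_1+\mathrm iw_1}{\frac12+w_1+\mathrm iw_1}.$$
Up to a vanishing relative error, $T^k$ maps $t^{-k}e_++\bar t^{-k}e_-$ to $e_++e_-$, which is zero on $\mathcal C$. Bounded interpolation from the last coarse error alone therefore has $\sup_m\|\mathcal QT^k\|\ge|t|^k$. For the Poisson problem, $|t|=1/\sqrt5$ when $d=2$ and $|t|=\sqrt{5/17}$ when $d=3$. As $w_1\to0$ we have $|t|\to1$, whereas the two-dimensional memory factor is zero for every $w_1>0$.

The position of the coarse grid also matters. On $\{1,\dots,2m-1\}^2$ with the even-indexed points coarse, the error
$$e_\xi=\zeta^{\xi_1+\xi_2}\sin\frac{\pi\xi_1}{2}\sin\frac{\pi\xi_2}{2m},\qquad\zeta=2w_2\cos\frac{\pi}{2m},$$
vanishes on the coarse grid and satisfies $Te=\zeta^2e$. The lexicographic memory factor is then at least $(1-2w_1)^2$. Our coarse grid instead contains the first point of the sweep.

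## 4. An Exact Two-Level Construction

A zero memory factor does not by itself imply termination after finitely many sweeps. We now prove termination for lexicographic Gauss–Seidel in two dimensions.

We keep the grid and coarse set of (3.1), but allow a non-singular five-point matrix $A$ with variable weights $w_{\xi\eta}=-A_{\xi\eta}/A_{\xi\xi}$. Row scaling does not change $T$, so we still write $A=I-L-U$. We assume that, uniformly in $\xi$ as $m\to\infty$,
$$w_{\xi,\xi\pm1_i}=\omega_i\!\left(\frac{\xi}{2m+1}\right)+o(1), \tag{4.1}$$
where $\omega_1,\omega_2$ are positive and continuous on $[0,1]^2$ and $\omega_1+\omega_2=\frac12$. This covers central and upwind discretizations of $-a_1\partial_1^2-a_2\partial_2^2$ plus lower-order terms with bounded coefficients, for positive continuous $a_i$. No symmetry is required.

### 4.1. The Window Equation

Let $z$ now denote the time shift, $(ze)^{(\ell)}=e^{(\ell+1)}$. A sweep reads $ze=(zL+U)e$. Write $c$ for the values at odd-odd points, $g$ for those at even-even points, and $a$ for the rest. Put $y=(c,g)$. Since $y$-points neighbor only $a$-points and conversely, the sweep splits as
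$$za=N(z)y,\qquad zy=N'(z)a, \tag{4.2}$$
with matrix polynomials $N,N'$ of degree one. Eliminating $a$ gives
$$z^2y=N'(z)N(z)y. \tag{4.3}$$

Call $(y^{(0)},\dots,y^{(3)})$ a *window* if (4.3) holds at $\ell=0,1$. Given the coarse history $\mathbf c=(c^{(0)},\dots,c^{(3)})$, this is a square system
$$\mathcal G\,\mathbf g=\mathcal B\,\mathbf c \tag{4.4}$$
of order $4m^2$ for $\mathbf g=(g^{(0)},\dots,g^{(3)})$. Both matrices are bounded and have fixed radius. The main step is to prove
$$\|\mathbf g\|\le K\|\mathcal G\mathbf g\|. \tag{4.5}$$

### 4.2. Constant Coefficients

Take constant weights, with $w_1\le w_2$ by symmetry. Squaring (3.2) shows that, up to a sign and the factor $2w_1w_2$, the components of $\mathcal G\mathbf g$ are $G_1g$ and $G_2g$ at $\ell=0,1$, where
$$G_1=(I+zS_1)(I+zS_2),\qquad G_2=z^2-\sum_{i=1}^2w_i^2(z+S_i^\top)(I+zS_i).$$
Put
$$Y_1=I-S_1^\top S_2,\qquad Y_2=I-S_2^\top S_1,\qquad\Omega=I-\sum_iw_i^2Y_iS_i,\qquad\Phi=\sum_iw_i^2Y_i .$$
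Direct multiplication gives a combination in which the earliest time slice cancels:
$$G_2+\Bigl(\sum_iw_i^2S_i^\top\Bigr)G_1=z(z\Omega-\Phi). \tag{4.6}$$
Let $\kappa=2(w_1^2+w_2^2)=\frac12-4w_1w_2$ and $Z=\Omega^{-1}\Phi$. Since $\|Y_i\|\le2$,
$$\|\Omega^{-1}\|\le\frac1{1-\kappa},\qquad\|Z\|\le\frac{\kappa}{1-\kappa}=1-\frac{8w_1w_2}{1-\kappa}. \tag{4.7}$$

Up to terms of size $O(\|\mathcal G\mathbf g\|)$, equation (4.6) yields $g^{(2)}=Zg^{(1)}$ and $g^{(3)}=Z^2g^{(1)}$. Inserting these into $G_1g$ at $\ell=1$ gives $\Psi g^{(1)}=O(\|\mathcal G\mathbf g\|)$, where
$$\Psi=I+(S_1+S_2)Z+S_1S_2Z^2=(I+S_2Z)(I+S_1Z)+S_2[S_1,Z]Z .$$
By (4.7) and $w_2\ge1/4$, the product $(I+S_2Z)(I+S_1Z)$ has smallest singular value at least
$$\frac{64w_1^2w_2^2}{(1-\kappa)^2}\ge\frac{4w_1^2}{(1-\kappa)^2}.$$

The commutator term accounts for the boundary. Since $S_1$ commutes with $S_2$ and $Y_2$, commuting it through $\Omega Z=\Phi$ gives
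$$[S_1,Z]=w_1^2\,\Omega^{-1}[S_1,Y_1](I+S_1Z),\qquad[S_1,Y_1]=-[S_1,S_1^\top]S_2 .$$
The matrix $[S_1,S_1^\top]$ is diagonal with entries in $\{0,\pm1\}$. By (4.7), the commutator term of $\Psi$ thus has norm at most $w_1^2/(1-\kappa)^2$. Therefore
$$\sigma_{\min}(\Psi)\ge3w_1^2 .$$
This bounds $g^{(1)}$, and with it $g^{(2)}$ and $g^{(3)}$. Finally, $G_1g$ at $\ell=0$ bounds $g^{(0)}$. This proves (4.5) for every $m$, with $K$ depending only on a positive lower bound for the weights.

### 4.3. Variable Coefficients

We freeze coefficients. Index all unknowns by their cell $j\in\{1,\dots,m\}^2$. By dilating a fixed smooth partition, choose functions $\chi_\nu$ with supports of diameter $O(s)$ such that
$$\sum_\nu\chi_\nu^2=1,\qquad\sum_\nu|\chi_\nu(j)-\chi_\nu(j')|^2\le K\frac{|j-j'|^2}{s^2}.$$
Let $\mathcal G_\nu$ be the constant-coefficient matrix on the same grid, with $\omega_1,\omega_2$ frozen at a point in the support of $\chi_\nu$. These weights have a common positive lower bound, so section 4.2 applies with one constant. Write
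$$\mathcal G_\nu\chi_\nu=\chi_\nu\mathcal G+[\mathcal G,\chi_\nu]+(\mathcal G_\nu-\mathcal G)\chi_\nu .$$
Bounded entries and fixed radius give $\sum_\nu\|[\mathcal G,\chi_\nu]\mathbf g\|^2\le Ks^{-2}\|\mathbf g\|^2$. For fixed $s$, assumption (4.1) and uniform continuity give $\sum_\nu\|(\mathcal G_\nu-\mathcal G)\chi_\nu\mathbf g\|^2=o(1)\|\mathbf g\|^2$. Hence
$$\|\mathbf g\|^2\le K\sum_\nu\|\mathcal G_\nu\chi_\nu\mathbf g\|^2\le K'\|\mathcal G\mathbf g\|^2+\bigl(K's^{-2}+o(1)\bigr)\|\mathbf g\|^2 .$$
Choosing first $s$ and then $m$ large proves (4.5).

### 4.4. The Prolongation

By (4.5), every coarse history determines exactly one window. For $u\in\mathbb C^{n_c}$, take the window with $\mathbf c=(0,0,0,u)$. Define $a^{(1)},a^{(2)},a^{(3)}$ by the first equation in (4.2), and set
$$V_\ell u=(y^{(\ell)},a^{(\ell)}),\qquad\ell=1,2,3 .$$
Equation (4.3) at $\ell=0,1$ is then the second equation in (4.2) at $\ell=1,2$. Thus
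$$TV_1=V_2,\qquad TV_2=V_3,\qquad P^\dagger V_1=P^\dagger V_2=0,\qquad P^\dagger V_3=I. \tag{4.8}$$
We choose $P=V_3$. Each column of $P$ is a relaxed error, taken at the sweep in which it first appears on the coarse grid, where it is a unit vector. By (4.8), $E^{(3)}$ annihilates the ranges of $V_1$, $V_2$ and $V_3$.

Let $e$ be arbitrary. Subtracting vectors from the ranges of $V_3$, $V_2$ and $V_1$, in this order, we obtain an error $e'$ with
$$P^\dagger e'=P^\dagger Te'=P^\dagger T^2e'=0 .$$
Its iterates form a window with $\mathbf c=(0,0,0,u)$ for some $u$. Uniqueness of the window and the first equation in (4.2) give $Te'=V_1u$. Therefore
$$E^{(3)}e=E^{(3)}e'=(\mathcal QT)^2V_1u=\mathcal QPu=0 .$$
So $E^{(3)}=0$. By the observation following (2.2), the non-Markovian scheme with $R=P^\dagger$ is also well defined and exact.

Locality follows as in [9]. Write $\mathcal G^{-1}=(\mathcal G^*\mathcal G)^{-1}\mathcal G^*$ and expand the inverse in a scaled Neumann series. By (4.5), this series converges geometrically and uniformly in $m$, and its $j$th term has radius $O(j)$. The fine block $W$ of $P$ is thus within $K\theta^r$ of a matrix of radius $r$, for some $\theta<1$. Moreover, $T$ is bounded, since the row and column sums of $|L|$ are at most $\frac12+o(1)$. By (2.5), replacing $W$ with this approximation gives $\|E^{(3)}\|\le K\theta^r$.

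Finally, we show that three sweeps are needed. Once all weights are nonzero, a solution of $Ue=0$ is determined by its $2m$ values on the line $\xi_1=1$. Hence
$$\operatorname{rank}T^k\ge4m^2-2mk .$$
For $k\le2$ and $m>4$, this exceeds $(k+1)m^2$, and (2.3) excludes exactness.

**Result 3.** *Consider lexicographic Gauss–Seidel on $\{1,\dots,2m\}^2$, with $P^\dagger$ the injection onto the odd-odd points. Let $A$ be given by (3.1), or let it be a non-singular five-point matrix satisfying (4.1) with $m$ sufficiently large. There are constants $K$ and $\theta<1$, independent of $m$, and a prolongation $P$ with $P^\dagger P=I$ such that:*

1. *We have $|P_{\xi\eta}|\le K\theta^{|\xi-\eta|}$ and $E^{(3)}=0$. With three sweeps, the semi-Markovian scheme and the non-Markovian scheme with $R=P^\dagger$ both solve $Ax=b$ in one cycle.*
2. *For every $r$, a prolongation of radius $r$ and norm at most $K$ gives the semi-Markovian bound $\|E^{(3)}\|\le K\theta^r$.*
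3. *If $m>4$, no transfer operators with $m^2$ coarse variables make either scheme exact with fewer than three sweeps.*

A conventional cycle changes $T^k$ by a matrix of rank at most $m^2$. By the same rank bound, it needs at least $3m/2$ sweeps to be exact after one coarse solve, whatever its transfer operators.

## 5. Conclusions

Memory changes which prolongation is optimal. The classical choice spans an invariant subspace, so its memory terms vanish. The prolongations of sections 2.1 and 4.4 instead let different error components reach the coarse variables at different sweeps, so that one coarse variable accounts for several of them.

Under locality, the limit is set by the modes that remain invisible on the coarse grid. On the grids considered, such a mode must be non-smooth in one direction for Jacobi and red-black relaxation, but in two directions for lexicographic relaxation. This accounts for the factor $(d-2)/(d+2)$, and in the plane three sweeps recover the error exactly.

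These are two-level results with an exact coarse solve. The sparse convergence bounds use ideal restriction, the exact construction has a coarse matrix that need not be sparse, and the constants depend on the anisotropy. We make no claim about running time. Whether the gain can be retained with sparse coarse matrices over many levels remains open.
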